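# Maximum Flow Is Complete for ReLU Networks, but Only in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich and Sering showed that ReLU neural networks of polynomial size compute maximum flows exactly. We study the converse: can flows compute what neural networks compute? We first show that every rational ReLU network is a uniform limit of differences of two maximum flow values. The graph is fixed and has polynomial size, and the capacities are affine in the input. We then show that the limit cannot be avoided. For an explicit network with $d$ inputs and $\mathcal O(d^3)$ neurons, every exact representation as a linear combination of flow, matching, and matroid intersection values has size at least $2^{d-1}$. More generally, $D$ adaptive rounds of such computations, each of total size $N$, suffice only if $D(1+\log N)\ge d$. This remains true with multiplication, division, rounding, arbitrary real constants, and free computation on integers. Consequently, two-commodity flow with real costs is inherently sequential, even with bit operations and a unit-time maximum flow oracle. All lower bounds are unconditional.

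## 1 Introduction

A feedforward neural network with rectified linear units (an NN, for short) is a circuit that operates on real numbers. It forms affine combinations and applies the function $y\mapsto\max\{0,y\}$. Hertrich and Sering [17] proposed to study NNs as a model of exact computation and to measure them against the classical problems of combinatorial optimization. They constructed NNs of polynomial size for minimum spanning trees and maximum flows, and they asked about matchings and minimum cost flows. They also singled out lower bounds as a major challenge, since subtraction and real weights defeat the arguments known for tropical circuits.

The power of NNs has recently become much clearer. Kolman, Koreček, and Tiwary [20, Theorem 1.1] proved that polynomial-time linear optimization over a family of integral polytopes yields NNs of polynomial size, with weights in $\{-1,0,1\}$, for the optimal value. Barez and, separately, Black, Hertrich, Kober, Loho, and Stargalla obtained such results concurrently; see [20, Section 1.3].

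Polynomial-size NNs thus form a robust complexity class, and one would like to know its complete problems. Maximum flow is the obvious candidate. It belongs to the class [17], and it is P-complete in the Boolean sense [13]. A Boolean reduction, however, reads the bits of its input. Over the reals, the natural reductions are affine substitutions, in the spirit of Valiant's theory of arithmetic circuits [27]. Since the value of a maximum flow is concave in the capacities, one must also allow a subtraction. This leads to the question of this paper.

> Is every small NN the difference of two small maximum flow problems whose capacities are affine in the input? If not, can it be assembled from a few rounds of flow, matching, and matroid computations?

### 1.1 Our Main Results

Let $\mathrm{MF}_n(\nu)$ be the value of a maximum flow in the complete directed graph on $n$ nodes with capacities $\nu\ge0$ and a fixed source and sink. Logarithms are binary. Our first theorem answers the first question positively, up to an arbitrarily small error.

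**Theorem 1.** *Let $f\colon\mathbb R^d\to\mathbb R$ be computed by a rational NN of encoding length $L$. There is a number $n\le L^{\mathcal O(1)}$ such that, for every $\varepsilon>0$, there are affine maps $\nu,\nu'$, nonnegative on $[-1,1]^d$, with*
$$\bigl|f(x)-\bigl(\mathrm{MF}_n(\nu(x))-\mathrm{MF}_n(\nu'(x))\bigr)\bigr|\le\varepsilon\qquad\text{for all }x\in[-1,1]^d.$$

The graph does not depend on $\varepsilon$. By [20], the theorem applies to every polynomial-time optimization problem over integral polytopes, for example to weighted matching in general graphs.

Our main theorem shows that the answer changes completely at $\varepsilon=0$. We prove it in a much stronger model, which we call *oracle programs* (Section 3). Such a program works in $D$ rounds. In each round it may solve flow, matching, and matroid intersection problems and round numbers down to integers, subject to a total size of $N$. The data may be arbitrary polynomials of degree at most $\Delta$ in the input. All computation on the discrete answers is free. We call $D$, $N$, and $\Delta$ the *depth*, *width*, and *degree*.

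**Theorem 2.** *For every $d\ge2$ there is an explicit NN with $d$ inputs, size $\mathcal O(d^3)$, and integer weights with $\mathcal O(d)$ bits, whose function $f_d$ has the following property. Every oracle program of depth $D$, width $N$, and degree at most $2^{10d}$ that computes $f_d$ in a neighborhood of the origin satisfies*
$$D\,(1+\log N)\ge d.$$

In particular, writing $f_d$ as a linear combination of maximum flow values takes at least $2^{d-1}$ nodes and arcs, although polynomially many suffice in the limit.

The theorem also separates two natural P-complete problems. An *oracle PRAM* is a parallel machine with real arithmetic, the floor function, arbitrary operations on integers, and unit-time oracles for the problems above.

**Corollary 3.** *For every $d\ge2$ there is a two-commodity flow network with $d^{\mathcal O(1)}$ arcs and fixed capacities and demands such that the following holds. Every oracle PRAM with $N$ processors that maps real arc costs to the optimal value in time $D$ satisfies $D\,(2+\log N)\ge d$.*

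Finally, hard networks are not rare. The *cascade* with weights $(w_{ji})_{1\le i<j\le s}$ is the NN of size $s$ that maps $x\in\mathbb R^s$ to $\max\{0,g_s\}$, where
$$g_j=x_j+\sum_{i<j}w_{ji}\max\{0,g_i\}\qquad(j=1,\dots,s).$$

**Theorem 4.** *On a bounded domain, every NN of size $s$ is exactly the difference of two maximum flow values with affine capacities and $2^{\mathcal O(s)}$ arcs. For almost all weights, every representation of the cascade near the origin as a linear combination of such values needs $2^{\Omega(s/\log s)}$ nodes and arcs in total.*

### 1.2 Discussion of the Results

**Lower Bounds with Subtraction.** By [20], a superpolynomial lower bound on the size of NNs that optimize over a family of integral polytopes rules out polynomial-time algorithms. It is therefore natural to look for restricted models in which subtraction is still useful. Differences of flows are such a model. They allow arbitrary real coefficients, and by Theorem 1 they come arbitrarily close to all small rational NNs. Still, they admit exponential lower bounds. Theorem 1 also shows that no argument which tolerates a small error can prove these bounds.

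**Parallel Computation.** Mulmuley [22] proved that maximum flow is inherently sequential on a PRAM without bit operations. His proof counts breakpoints of parametric instances. It does not survive rounding or a flow oracle, each of which can create exponentially many breakpoints in one step; for flows see [5]. Corollary 3 allows both. The price is that our hard inputs have unbounded precision. The corollary concerns running times that depend only on the dimension, as for strongly polynomial algorithms, and says nothing about P versus NC.

**Arithmetic Circuits.** Theorems 1 and 2 give an exponential gap between border complexity and exact complexity for piecewise linear functions. The closest algebraic analogue concerns branching programs of width two. They simulate all arithmetic formulas in the limit [4], but cannot compute some polynomials at all [1].

**Limitations.** In each oracle call, the real input enters through the costs or through the capacities and demands, but not through both. The other data may depend on earlier answers. This is the setting of the open questions in [17], and it is the one in which the optimal value is piecewise linear.

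### 1.3 Further Related Work

Fiorini and Pashkovich [10] proved exponential lower bounds for extended formulations based on uncapacitated flows. Their model has neither subtraction nor capacities. Hertrich and Loho [16] introduced differences of two linear programs under the name *virtual extended formulations*. Black et al. [2] showed by counting that almost all matroid base polytopes need such formulations of exponential size. For lower bounds on networks without subtraction, see [16, 18]. Two-commodity flows are universal for linear programming by results of Itai [19] and of De Loera and Onn [6]. Sequential lower bounds in the presence of the floor function appear in [21].

Our lower bounds borrow their central idea from the derandomization of the isolation lemma. Fenner, Gurjar, and Thierauf [9] isolate a bipartite perfect matching in logarithmically many phases, each of which avoids polynomially many linear conditions. Gurjar and Thierauf [14] extended this to matroid intersection, and Svensson and Tarnawski [25] to general matchings. We need a version relative to an arbitrary linear map, and we prove it in full.

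## 2 Constructions and Proof Overview

**Two Maximum Flows.** A minimum cut minimizes a quadratic function of Boolean variables with nonpositive quadratic coefficients [23]. With geometrically decreasing weights, as in [13], a minimizer evaluates a monotone threshold circuit. We use such a circuit to find the activation pattern of the NN. It may fail if some neuron is close to its breakpoint. We therefore run $d+1$ copies with slightly different biases, similarly to the shifted roundings in [20]. On each input, at least one copy succeeds, and the others can only err upwards. Placing graphs in series selects the smallest result.

**The Hard Function.** Let $B=100d$. The function $f_d$ is given by the following max-affine arithmetic program in the sense of [17].

> **Algorithm 1.** Input: $x_1,\dots,x_d$.
>
> **for** $k=1,\dots,d-1$ **do**
>
> &emsp;**for each** $j=k+1,\dots,d$ **do parallel**
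>
> &emsp;&emsp;**for** $\ell=B-1,\dots,0$ **do** $\;x_j\leftarrow|x_j-2^\ell x_k|$
>
> **return** $x_d$

Each absolute value costs two neurons, so the size is $\mathcal O(d^3)$. The inner loop is a folding map as in [26]. In the relevant range, it replaces $x_j$ by its distance to the nearest odd multiple of $x_k$. We feed the algorithm inputs $\varepsilon_1r_1+\varepsilon_2r_2+\cdots$ with integer vectors $r_k$ and $\varepsilon_1\gg\varepsilon_2\gg\cdots$, as in the decomposition of Frank and Tardos [11]. Iteration $k$ removes the $k$-th term and uncovers the next one. After $d-1$ terms, $f_d$ still has a kink.

**The Adversary.** We choose the vectors $r_k$ one at a time, so that the answers of the oracle program become locally constant, round after round. Removing layers by restricting the input is a familiar approach to depth lower bounds; see, e.g., [24]. The difficulty here is that a single optimization problem can have exponentially many ties, and one vector cannot break them all. The isolation argument shows that $1+\log N$ vectors can. If $D(1+\log N)<d$, the program therefore becomes smooth at a point where $f_d$ is not.

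## 3 Oracle Programs

We use NNs as defined in [17]. Arcs may skip layers, the output neuron is affine, and the *size* is the number of hidden neurons. We write $[n]=\{1,\dots,n\}$.

### 3.1 Classical Polyhedra

We call a nonempty polyhedron $Q\subseteq\mathbb R^n$ *classical* if it is of one of three kinds.

- **(C1)** $Q$ is given by constraints $y_u-y_v\le\gamma_{uv}$ with $u,v\in\{0\}\cup[n]$, where $y_0=0$.
- **(C2)** $Q$ is a submodular flow polyhedron [8] of a directed graph $(V,E)$ with $n$ arcs. It consists of all $z\in\mathbb R^E$ that obey given lower and upper bounds, possibly infinite, and satisfy $z(\delta^-(S))-z(\delta^+(S))\le\rho(S)$ for all $S\subseteq V$. Here $\rho$ is any submodular function with $\rho(\emptyset)=\rho(V)=0$.
- **(C3)** $Q$ is the perfect matching polytope of a graph with $n$ edges.

Kind (C1) covers flow problems with variable capacities and demands. For example, by duality, the value of a maximum flow with capacities $\nu\ge0$ is
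$$\min\Bigl\{\sum_{e=uv}\nu_e(y_e-y_v)\ \Bigm|\ y_{\rm source}=1,\ y_{\rm sink}=0,\ y_e\ge y_u,\ y_e\ge y_v\text{ for all arcs }e=uv\Bigr\}.$$
This program has one variable per node and per arc. The dual of a minimum cost flow problem with fixed costs has the same form. Kind (C2) covers minimum cost flows with variable costs, shortest paths, assignments, spanning trees, and the intersection of two arbitrary matroids.

For a nonempty face $F$, let $K(F)$ be the linear span of $F-F$. Classical polyhedra have integer constraint matrices, so $K(F)$ is spanned by integer vectors.

### 3.2 Definition of Oracle Programs

An *oracle program* of depth $D$, width $N$, and degree $\Delta$ receives an input $x$ from an open subset of $\mathbb R^d$. In each of $D$ rounds, it asks queries of total cost at most $N$. There are two types of queries.

1. An *optimization query* consists of a classical polyhedron $Q\subseteq\mathbb R^n$ and a polynomial map $c\colon\mathbb R^d\to\mathbb R^n$ of degree at most $\Delta$. Its cost is $n$. The answer is the face of $Q$ on which $z\mapsto c(x)^\top z$ is maximal.
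2. A *rounding query* consists of two polynomials $P,P'$ of degree at most $\Delta$. Its cost is $1$. The answer is $\lfloor P(x)/P'(x)\rfloor$.

The queries of a round, including their real coefficients, may depend in any way on the answers of earlier rounds. At the end, the program chooses a rational function based on all answers and outputs its value at $x$. Maxima must be finite, and denominators nonzero, for every input on which they are evaluated.

### 3.3 Relation to Other Models

An optimization query with $Q=[0,1]$ is a sign test. Moreover, once the optimal face is known, the optimal value is $c(x)^\top z$ for a known point $z$. Now consider a network with $D$ layers of ReLU units and classical optimization problems, joined by affine maps, with total dimension at most $N$ per layer. Given the answers, all its values are affine in $x$. It is therefore an oracle program of degree $1$. Linear combinations of optimal values are the case $D=1$.

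An *oracle PRAM* has $N$ processors and shared real registers. In one step, a processor may load a constant, perform one of $+,-,\times,\div$, test a sign, or take a floor. A group of $n$ processors may optimize over a classical polyhedron in $\mathbb R^n$, with the objective taken from the registers, and receive the optimal face and value. Instructions, addresses, constants, and polyhedra may depend in any way on the signs, floors, and faces obtained in earlier steps. In particular, every operation on the integers produced by rounding is free.

Given these answers, each register holds a quotient of polynomials in $x$. One step multiplies the degrees by at most $2N$. Multiplying an objective by the squares of its denominators preserves the optimal face and costs another factor of $2N$. Hence an oracle PRAM with running time $D$ is an oracle program of depth $D$, width $N$, and degree at most $(2N)^{D+1}$.

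## 4 Two Maximum Flows for Neural Networks

In this section we prove Theorem 1. Let $X=[-1,1]^d$.

### 4.1 Threshold Systems

A *threshold system* consists of *margins*
$$m_t(b,x)=\alpha_t(x)+\sum_{u<t}\beta_{tu}(x)\,b_u\qquad(t\in[T],\ b\in\{0,1\}^T),$$
where all $\alpha_t,\beta_{tu}$ are affine and $\beta_{tu}\ge0$ on $X$. For $\eta>0$, we call $b$ *$\eta$-consistent* at $x$ if $b_t=1$ whenever $m_t(b,x)\ge\eta$, and $b_t=0$ whenever $m_t(b,x)\le-\eta$. A *readout* is an affine function of $b$ whose coefficients are affine in $x$.

**Lemma 5.** *Fix a threshold system, a number $\eta>0$, and readouts $R_0,\dots,R_d$. Put $R=\min_kR_k$ and $n=(d+1)(T+2)$. There are affine maps $\nu,\nu'$, nonnegative on $X$, such that every $x\in X$ has $\eta$-consistent vectors $b,b'$ with*
$$R(b',x)\le\mathrm{MF}_n(\nu(x))-\mathrm{MF}_n(\nu'(x))\le R(b,x).$$

*Proof.* For a large constant $\Lambda$, let
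$$E(b,x)=-\sum_{t=1}^T\Lambda^{T+1-t}\,b_t\,m_t(b,x).$$
Suppose that $b$ violates consistency at index $t$. Flipping $b_t$ lowers the $t$-th term by at least $\eta\Lambda^{T+1-t}$ and does not affect earlier terms. It changes the later terms and each readout by $\mathcal O(\Lambda^{T-t})$, uniformly on $X$. So for large $\Lambda$, all minimizers of $E(\cdot,x)$ and of $(E+R)(\cdot,x)$ are $\eta$-consistent. If $b$ and $b'$ are such minimizers, respectively, then
$$R(b',x)\le\min(E+R)-\min E\le R(b,x).$$

It remains to express the two minima as flows. Take a source, a sink, and one node per variable. Identify $b$ with the cut that has node $t$ on the source side if and only if $b_t=1$. Each quadratic term of $E$ or of $E+R_k$ has the form
$$-\beta(x)\,b_tb_u=\beta(x)\,b_t(1-b_u)-\beta(x)\,b_t$$
with $\beta\ge0$ on $X$. The first summand is realized by an arc from $t$ to $u$. For a large constant $C$, write the total linear term in $b_t$ as
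$$a(x)\,b_t=(a(x)+C)\,b_t+C\,(1-b_t)-C.$$
This gives an arc from $t$ to the sink and an arc from the source to $t$. Put all terms that do not involve $b$, plus a large common constant $\Gamma$, on the arc from the source to the sink.

By the max-flow min-cut theorem, $\Gamma+\min E$ and each $\Gamma+\min(E+R_k)$ are now maximum flow values. Connecting the latter $d+1$ graphs in series yields $\Gamma+\min(E+R)$. Unused arcs get capacity zero. ∎

### 4.2 Simulating the Network

*Proof of Theorem 1.* Number the hidden neurons $1,\dots,s$ in topological order, and give the output neuron index $s+1$. For $u\in\mathbb R^s$, let $f^u$ be the function obtained by adding $u_j$ to the bias of neuron $j$. For $a\in\{0,1\}^s$, let $g_j^a(x,u)$ be the input of neuron $j$ when the ReLU of each neuron $i$ is replaced by multiplication with $a_i$. This function is affine in $(x,u)$ and depends on $a$ only through $a_1,\dots,a_{j-1}$. For $j\le s$, its coefficient of $u_j$ is $1$. Let $\mathcal G$ be the finite set of all $g^a_j$ with $j\le s$.

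*Choice of the perturbations.* Take $h_0,\dots,h_d\in\mathcal G$. Their gradients with respect to $x$ satisfy a nontrivial linear relation with coefficients $\lambda_k$. If $h_k(x,u^k)=0$ for some $x$ and all $k$, then $\sum_k\lambda_kh_k(0,u^k)=0$. This is a nontrivial affine condition on $(u^0,\dots,u^d)$.

Choose $u^0,\dots,u^d$ to violate all of these finitely many conditions, and so small that $|f^{u^k}-f|\le\varepsilon$ on $X$. By compactness, there is an $\eta\in(0,\frac12]$ such that each $x\in X$ has an index $k$ with
$$|h(x,u^k)|\ge2\eta\quad\text{for all }h\in\mathcal G.$$
We call such an index *clear* for $x$.

*Encoding the affine pieces.* Let $q$ be the product of all denominators in the NN. The coefficients of $q\,g^a_j$ are integers with polynomially many bits, and they can be computed from $a_1,\dots,a_{j-1}$ in polynomial time. Hence, for $\sigma\in\{+,-\}$,
$$\sigma g_j^a(x,u)=\sum_\ell\gamma_{j\sigma\ell}(a)\,\psi_\ell(x,u).$$
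Here each $\psi_\ell$ is $\pm2^i/q$ times a coordinate of $(1,x,u)$, and there are polynomially many of them. The bits $\gamma_{j\sigma\ell}(a)$ are computed from $a_1,\dots,a_{j-1}$ by a circuit of polynomial size with AND gates, NOT gates, and constants.

*The threshold system.* We use one copy of the following system for each $k\in\{0,\dots,d\}$. Let $a_j=1$ if neuron $j$ has positive input when $f^{u^k}$ is evaluated at $x$, and $a_j=0$ otherwise. Each Boolean value $\gamma$, either some $a_j$ or the value of a gate, is represented by two variables $b^\gamma$ and $b^{\neg\gamma}$. We call this pair *sound* if $b^\gamma\le\gamma$ and $b^{\neg\gamma}\le1-\gamma$, and *exact* if both hold with equality.

A NOT gate swaps the two variables, and constants get margins $\pm\frac12$. A gate $\gamma=\gamma_1\wedge\gamma_2$ gets the margins
$$b^{\gamma_1}+b^{\gamma_2}-\tfrac32\quad\text{and}\quad b^{\neg\gamma_1}+b^{\neg\gamma_2}-\tfrac12.$$
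Let $C$ bound all $|\psi_\ell(x,u^k)|$ on $X$, and define
$$G_{j\sigma}(b,x)=\sum_\ell\Bigl(\bigl(\psi_\ell(x,u^k)+C\bigr)\,b^{\gamma_{j\sigma\ell}}+C\,b^{\neg\gamma_{j\sigma\ell}}-C\Bigr).$$
All variables have nonnegative coefficients here. If the pairs involved are exact, then $G_{j\sigma}=\sigma g^a_j(x,u^k)$. If they are sound, then $G_{j\sigma}\le\sigma g^a_j(x,u^k)$. We give $b^{a_j}$ the margin $G_{j+}-\eta$ and $b^{\neg a_j}$ the margin $G_{j-}-\eta$. The readout of copy $k$ is $R_k=-G_{s+1,-}$.

*Correctness.* Let $b$ be $\eta$-consistent at $x$. By induction along the order of evaluation, all pairs are sound. This is immediate for gates. If $b^{a_j}=1$, then its margin exceeds $-\eta$, so $g^a_j\ge G_{j+}>0$ and $a_j=1$. The argument for $b^{\neg a_j}$ is symmetric.

In a clear copy, the same induction shows that all pairs are exact, because the variable that should equal $1$ has margin at least $\eta$. Thus $R_k(b,x)\ge f^{u^k}(x)$ for all $k$, with equality for every clear $k$. It follows that $\min_kR_k(b,x)$ is within $\varepsilon$ of $f(x)$.

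The number of variables is polynomial in $L$ and independent of $\varepsilon$. Lemma 5 completes the proof. ∎

## 5 Isolation in Classical Polyhedra

Fix a classical polyhedron $Q\subseteq\mathbb R^n$ and a linear map $\pi$ from $\mathbb R^n$ to a real vector space. We call $\pi(z)$ the *label* of $z$.

Consider the following game, which starts from a face $F_0$. In step $i=0,1,\dots$ we name a set $\Phi_i$ of nonzero labels. An opponent then chooses a nonempty face $F_{i+1}\subseteq F_i$ such that $\pi(K(F_{i+1}))$ contains no element of $\Phi_i$.

**Proposition 6.** *We can choose sets with $|\Phi_i|\le2^{90}n^{40}$ such that $\pi(K(F_i))=\{0\}$ for all $i\ge1+\lfloor\log n\rfloor$, whatever the opponent does.*

### 5.1 Difference Constraints

Let $Q$ be of kind (C1). The constraints that are tight on a face $F$ form a graph on $\{0\}\cup[n]$. We call its components that avoid $0$ the *blocks* of $F$. Their indicator vectors span $K(F)$. A block is *live* if its indicator vector has a nonzero label.

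**Lemma 7.** *Let $F'\subseteq F$ be faces. Suppose that $F$ has $\mu$ live blocks, and that the labels of $h$ of them lie outside $\pi(K(F'))$. Then $F'$ has at most $\mu-h/2$ live blocks.*

*Proof.* A block of $F'$ is a union of blocks of $F$. Its label is the sum of their labels and lies in $\pi(K(F'))$. So a live block of $F'$ contains at least two of the $h$ blocks, or one of the other $\mu-h$ live blocks. ∎

Naming the labels of all live blocks thus halves their number in each step. This proves Proposition 6 for kind (C1).

### 5.2 Submodular Flows and Matchings

A *parsed cycle* is a sequence $z_1,\dots,z_k$ of at most $n$ signed unit vectors, together with a binary tree. The nodes of the tree are intervals of $[k]$. The root is $[k]$, the leaves are the singletons, and each inner node is the disjoint union of its two children. A node $I$ has the vector $z_I=\sum_{i\in I}z_i$ and a *type* from a fixed set of at most $17n^2$ types.

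**Lemma 8.** *Let $Q$ be of kind (C2) or (C3). To faces $F_0\supseteq F_1\supseteq\cdots$ one can successively assign sets $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$ of parsed cycles with the following properties.*

1. *The span of the root vectors in $\mathcal C_i$ is $K(F_i)$.*
2. *If two nodes of members of $\mathcal C_i$ have the same type, then their vectors differ by an element of $K(F_i)$.*

*Proof for (C2).* By submodularity, the sets $S$ whose constraints are tight on $F_i$ are closed under union and intersection. They include $\emptyset$ and $V$. Call two nodes equivalent if no tight set separates them. The class of a node is the smallest tight set containing it, minus the union of all tight proper subsets of that set. Hence the classes and the tight sets have the same linear span.

Let $G_i$ arise by contracting each class and deleting each arc that has a bound tight on $F_i$. Then $K(F_i)$ is the space of real circulations in $G_i$. Let $\mathcal C_i$ consist of all closed trails of $G_i$, with all possible trees. Arcs may be traversed in either direction, and the direction gives the sign. The type of an interval consists of its first and its last signed arc.

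Closed trails span the circulations. Two trails of the same type have the same endpoints, so they differ by a circulation. Finally, $G_{i+1}$ arises from $G_i$ by splitting nodes and deleting arcs, which gives $\mathcal C_{i+1}\subseteq\mathcal C_i$.

*Proof for (C3).* An odd set $S$ is tight on $F_i$ if every perfect matching in $F_i$ has exactly one edge in $\delta(S)$. Let $\mathcal L_i$ be a maximal laminar family of tight odd sets that extends $\mathcal L_{i-1}$. It contains all singletons. The cuts of any maximal laminar family span the cuts of all tight odd sets [25, Lemma 2.2]. By Edmonds' description of the polytope [7], a vector $z$ therefore lies in $K(F_i)$ if and only if it is supported on the edges used by $F_i$ and satisfies $z(\delta(S))=0$ for all $S\in\mathcal L_i$.

Consider two perfect matchings in $F_i$ that differ in a single cycle $v_1,\dots,v_k$. Let $e_j=v_jv_{j+1}$, with indices modulo $k$. Let $z_j$ be the unit vector of $e_j$, signed according to the matching that contains it. The vectors $z_{[k]}$ obtained in this way span $K(F_i)$. Indeed, given any two matchings in $F_i$, exchanging one of their alternating cycles preserves their sum and so gives two matchings in $F_i$.

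For $S\in\mathcal L_i$, the cut $\delta(S)$ contains either no edge of the cycle or two edges of opposite signs. So the indices of the vertices that $S$ separates from $v_k$ form an interval $I_S\subseteq[k-1]$, possibly empty. These intervals form a laminar family, since complementing the members of $\mathcal L_i$ that contain $v_k$ preserves laminarity.

Let $\mathcal C_i$ consist of all these cycles, with all trees in which every nonempty $I_S$ is a node. Such trees exist, and $\mathcal C_{i+1}\subseteq\mathcal C_i$. All roots get one special type. The type of another node $I=[a,b]$ records the edges $e_{a-1}$ and $e_b$, their signs, and their endpoints $v_a$ and $v_b$. This gives at most $16n^2+1$ types.

Property 2 is clear for roots. For another node $I$, it suffices to show that $S\in\mathcal L_i$ and the type of $I$ determine $z_I(\delta(S))$. They clearly determine the contribution of $e_b$. It remains to consider the path $v_a,\dots,v_b$.

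- If $S$ does not separate $v_a$ from $v_b$, the path contains both cycle edges in $\delta(S)$ or none. It contributes $0$.
- Otherwise, the path contains exactly one of them, and $I_S$ contains exactly one of $a$ and $b$. Since $I$ and $I_S$ are nodes of one tree, $I_S\subseteq I$. Hence the second cycle edge in $\delta(S)$ is $e_{a-1}$ or $e_b$. The type tells us which one it is, and the path contributes the opposite of its sign. ∎

A *piece* of a parsed cycle is a node $I$, or a set $I\setminus J$ for nodes $J\subsetneq I$. In the second case, its vector is $z_I-z_J$ and its type is the pair of the two types. There are fewer than $2^9n^4$ types of pieces, and property 2 extends to pieces. The next lemma is the usual tree separator argument, as in Brent [3].

**Lemma 9.** *For every integer $\lambda\ge1$, a piece of size at most $2\lambda$ is a disjoint union of at most five pieces of size at most $\lambda$.*

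*Proof.* We may assume that the size exceeds $\lambda$. If the piece is a node $I$, take a minimal node $I'\subseteq I$ with $|I'|>\lambda$. The two children of $I'$ and the set $I\setminus I'$ give at most three suitable pieces.

If the piece is $I\setminus J$, take a minimal node $I'$ with $J\subseteq I'\subseteq I$ and $|I'\setminus J|>\lambda$. Let $I_1\supseteq J$ and $I_2$ be its children. Both $I\setminus I'$ and $I_1\setminus J$ have size at most $\lambda$. By the first case, $I_2$ splits into at most three pieces. ∎

*Proof of Proposition 6 for (C2) and (C3).* Let $U_i$ consist of $0$ and the labels of all pieces of size at most $2^i$ in $\mathcal C_i$. We maintain the bound $|U_i|\le2^9n^4$. Initially, $|U_0|\le2n+1$.

Let $U_i'$ be the set of sums of five elements of $U_i$, and name
$$\Phi_i=(U'_i-U'_i)\setminus\{0\}.$$
This set has at most $2^{90}n^{40}$ elements. By Lemma 9 and $\mathcal C_{i+1}\subseteq\mathcal C_i$, we have $U_{i+1}\subseteq U'_i$.

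Take two pieces of the same type and of size at most $2^{i+1}$ in $\mathcal C_{i+1}$. The difference of their labels lies in $\pi(K(F_{i+1}))$ and in $\Phi_i\cup\{0\}$, so it is zero. Thus each type contributes at most one label to $U_{i+1}$, and the bound is maintained.

Once $2^{i+1}\ge n$, the label of every root in $\mathcal C_{i+1}$ lies in $U'_i\subseteq\Phi_i\cup\{0\}$. It also lies in $\pi(K(F_{i+1}))$, so it is zero. Property 1 now gives $\pi(K(F_{i+1}))=\{0\}$. ∎

## 6 Lower Bounds

### 6.1 Settling a Round

Fix an oracle program on an open set $\Omega$ that contains the origin. We construct a walk
$$p_0=0,\qquad p_k=p_{k-1}+\varepsilon_kr_k,$$
whose directions $r_k$ come from a finite set. Let $V_k$ be the span of $r_1,\dots,r_k$. Along the way we shrink $\Omega$, always keeping it an open neighborhood of the current point.

The program has only countably many possible sequences of answers. So there is a countable field $\mathbb F\subseteq\mathbb R$ that contains the coefficients of all polynomials in its queries and the coordinates of all directions. We choose $\varepsilon_k>0$ transcendental over $\mathbb F(\varepsilon_1,\dots,\varepsilon_{k-1})$ and so small that $p_k\in\Omega$.

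A round is *settled* if its answers are constant on $\Omega$. Suppose that all rounds before the current one are settled. Then the queries of the current round are the same for all $x\in\Omega$.

We first remove the rounding queries. For a query $(P,P')$, let $m$ be its answer at the current point. Shrink $\Omega$ so that $P'$ has constant sign and $m-1<P/P'<m+1$ on $\Omega$. The answer is then determined by the sign of $P-mP'$. So we may replace the query by an optimization query with $Q=[0,1]$, whose objective has degree at most $\Delta$ and coefficients in $\mathbb F$.

For an optimization query $(Q,c)$, let $F(x)$ be the answer at $x$. At the start of the round and after every step, we shrink $\Omega$ so that
$$F(x)\subseteq F(p_k)\qquad\text{for all }x\in\Omega.\tag{1}$$
This is possible because $Q$ is generated by finitely many points and rays. A point that is not optimal at $p_k$ remains so nearby, and a ray along which the objective decreases keeps this property too.

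We define the label of $z\in\mathbb R^n$ to be the polynomial $\pi(z)=c(x)^\top z$ in the variables $x$.

**Lemma 10.** *Every polynomial in $\pi(K(F(p_k)))$ vanishes on $V_k$. If $\pi(K(F(p_k)))=\{0\}$ for all queries of the current round, then the round is settled.*

*Proof.* Let $z\in K(F(p_k))$ be an integer vector. The objective $c(p_k)$ is constant on $F(p_k)$, so $\pi(z)$ vanishes at $p_k$. Substituting $x=t_1r_1+\dots+t_kr_k$ into $\pi(z)$ gives a polynomial over $\mathbb F$ that vanishes at $(\varepsilon_1,\dots,\varepsilon_k)$. These numbers are algebraically independent over $\mathbb F$, so this polynomial is zero. Integer vectors span $K(F(p_k))$, which proves the first claim.

If all labels are zero, then $c(x)$ is constant on $F(p_k)$ for every $x$. Together with (1), this gives $F(x)=F(p_k)$ on $\Omega$. ∎

### 6.2 Analysis of the Hard Function

For $k\le d-1$, a *$k$-th direction* is a vector
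$$r_k=e_k+\sum_{j>k}a_{kj}e_j$$
with odd integers $0<a_{kj}<2^B$. Here $e_j$ is the $j$-th unit vector.

**Lemma 11.** *Let $r_k$ be a $k$-th direction for each $k\le d-1$. Let $\varepsilon_1,\dots,\varepsilon_d>0$ satisfy $\varepsilon_{k+1}\le2^{-B-1}\varepsilon_k$. Then*
$$f_d\Bigl(\sum_{k<d}\varepsilon_kr_k+te_d\Bigr)=|t|\qquad\text{whenever }|t|\le\varepsilon_d.$$

*Proof.* For $\ell\ge1$, the map $y\mapsto|y-2^\ell|$ sends $[0,2^{\ell+1}]$ to $[0,2^\ell]$ and preserves the distance to the odd integers. On $[0,2]$, this distance is $|y-1|$. So if $x_k>0$ and $0\le x_j\le2^Bx_k$, the inner loop of Algorithm 1 replaces $x_j$ by its distance to the odd multiples of $x_k$.

Put $y^k=\sum_{k\le i<d}\varepsilon_ir_i+te_d$. We claim that $x_j=y_j^k$ for all $j\ge k$ at the start of iteration $k$. This holds for $k=1$. If it holds for $k$, then $x_k=\varepsilon_k$ and $x_j=a_{kj}\varepsilon_k+y^{k+1}_j$ for $j>k$. Moreover,
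$$|y_j^{k+1}|\le2^B\sum_{i>k}\varepsilon_i\le\varepsilon_k.$$
Iteration $k$ therefore sets $x_j$ to $|y_j^{k+1}|$. For $k<d-1$, we have $y_j^{k+1}\ge\varepsilon_{k+1}-|t|\ge0$, which proves the claim. The last iteration produces $|t|$. ∎

**Lemma 12.** *Let $k\le d-1$, and let the directions $r_1,\dots,r_{k-1}$ be given. Let $\Phi$ be a set of nonzero polynomials of degree at most $\Delta$, with $|\Phi|\Delta<2^{B-1}$. There is a $k$-th direction $r_k$ such that no element of $\Phi$ vanishes identically on $V_k$.*

*Proof.* Let $\varphi$ be the product of the elements of $\Phi$. For a real vector $a$, put $r(a)=e_k+\sum_{j>k}a_je_j$. The points $v+\tau r(a)$ with $v\in V_{k-1}$ and $\tau\in\mathbb R$ are dense in $\mathbb R^d$. So there are $v$ and $\tau$ for which $a\mapsto\varphi(v+\tau r(a))$ is a nonzero polynomial. Its degree is less than $2^{B-1}$. It therefore cannot vanish on a grid with $2^{B-1}$ values in each coordinate. ∎

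*Proof of Theorem 2.* Suppose that $D(1+\log N)<d$. Then $N<2^{d-1}$. We settle the rounds in order. In each round, we play the game of Proposition 6 for all queries simultaneously, with the faces $F(p_k)$ as the moves of the opponent.

In one step, the union $\Phi$ of the named sets has at most $2^{90}N^{40}$ elements. Since $d\ge2$,
$$|\Phi|\Delta<2^{90+40(d-1)+10d}\le2^{B-1}.$$
Choose the next direction $r_k$ by Lemma 12. Choose $\varepsilon_k$ as in Section 6.1, and with $\varepsilon_k\le2^{-B-1}\varepsilon_{k-1}$ if $k>1$. By (1), the new optimal faces are contained in the old ones. By Lemma 10, all their labels vanish on $V_k$, so none of them belongs to $\Phi$. These are legal moves of the opponent.

By Proposition 6 and Lemma 10, the round is settled after $1+\lfloor\log N\rfloor$ steps. Hence all rounds are settled after at most $d-1$ steps. If necessary, continue the walk inside $\Omega$ with arbitrary directions until $p_{d-1}$ is reached.

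On $\Omega$, the output of the program is now one rational function without poles. In particular, it is differentiable at $p_{d-1}$. By Lemma 11, however, $f_d(p_{d-1}+te_d)=|t|$ for small $|t|$. This is a contradiction. ∎

For polynomial width, the bound on the depth is tight up to a factor of $\mathcal O(\log d)$. Indeed, iteration $k$ of Algorithm 1 takes two rounds of width at most $d$. The first asks for the sign of $x_k$. The second asks for all $\lfloor x_j/x_k\rfloor$, or for the signs of the $x_j$ if $x_k=0$.

### 6.3 Two-Commodity Flows

We use the following theorem of De Loera and Onn [6]. Given a rational polytope $\{z\ge0\mid Az=b\}$, one can construct in polynomial time a polytope of nonnegative $r\times c\times3$ arrays with prescribed line sums that is mapped bijectively onto it by deleting coordinates. Such an array is a two-commodity flow in a complete bipartite graph, where the third layer holds the unused capacities.

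*Proof of Corollary 3.* Call an expression *convex* if it is a linear form in $x$ plus a nonnegative combination of auxiliary values $y_1,y_2,\dots$. We write each register of Algorithm 1 as a difference of two convex expressions. For each absolute value, we use the identity
$$|\alpha-\beta|=2\max\{\alpha,\beta\}-(\alpha+\beta)$$
and introduce a new value $y_j=\max\{\alpha_j,\beta_j\}$, where $\alpha_j,\beta_j$ are convex expressions in earlier values. This gives $f_d=h_0+h_1-h_2$, where $h_0$ is linear in $x$ and $h_1,h_2$ are nonnegative combinations of the $y_j$. All coefficients are integers with polynomially many bits.

By monotonicity, $h_1(x)$ is the minimum of the corresponding combination subject to $y_j\ge\alpha_j$ and $y_j\ge\beta_j$ for all $j$. The dual program has two nonnegative variables for each $j$. Their sum must equal a constant plus a nonnegative combination of variables with larger indices. So the dual feasible set is a rational polytope of polynomial encoding length, and the dual objective is linear in $x$. The same holds for $h_2$.

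Apply the theorem of De Loera and Onn to the product of the two polytopes. In the resulting network, $-h_1(x)$ and $-h_2(x)$ are the optimal values for two cost vectors that are linear in $x$. Running two copies of the oracle PRAM thus gives an oracle program for $f_d$ of depth $D$, width $2N$, and degree at most $(2N)^{D+1}$. If $D(2+\log N)<d$, this degree is at most $2^{2d}$, contradicting Theorem 2. ∎

### 6.4 Generic Networks

*Proof of Theorem 4.* For the upper bound, write each neuron output as a difference of two $(\min,+)$-formulas with affine leaves, using $\max\{0,\alpha-\beta\}=\alpha-\min\{\alpha,\beta\}$. The total number $L_j$ of leaves for neuron $j$ satisfies $L_j\le2(2+\sum_{i<j}L_i)$, so $L_j\in\mathcal O(3^j)$. After adding a large constant to such a formula, we can distribute this constant so that all leaves are nonnegative on the domain. The formula is then the maximum flow value of a series-parallel graph.

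For the lower bound, let $A=I-W$, where $W$ is the strictly lower triangular matrix of weights. Consider a square submatrix of $A$ with rows $a_1<\dots<a_k$ and columns $b_1<\dots<b_k$ such that $b_\ell\le a_\ell$ for all $\ell$. The nonzero terms of its determinant are distinct monomials in the weights, and the diagonal term is one of them. So for almost all weights, all these submatrices are nonsingular. Fix such weights.

We use the directions $r_i^+=Ae_i$ and $r_i^-=-e_i$. The equations of the cascade say that $x=Ag^+-g^-$, where $g^+$ and $g^-$ are the positive and negative parts of $g$. Hence, if a walk uses one direction for each index $i<s$, in any order, then the cascade has the value $\max\{0,t\}$ at $p_{s-1}+te_s$.

The following claim is the distance property of superregular matrices, known from convolutional codes [12].

**Claim 13.** *Let $\varphi$ be a linear form whose last nonzero coefficient is $\varphi_j$. Then $\varphi$ vanishes on at most $j-1$ of the $2j$ directions $r_i^\pm$ with $i\le j$.*

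*Proof of Claim 13.* Let $S$ be the support of $\varphi$, and let $Z=\{i\le j\mid\varphi(r_i^+)=0\}$. We must show that $|Z|<|S|$. Otherwise, take the largest $i\le j$ with $|Z\cap[i,j]|\ge|S\cap[i,j]|$. Since $j\in S\setminus Z$, maximality implies that these two sets are nonempty and have equal size. It also implies that the $\ell$-th element of $Z\cap[i,j]$ is at most the $\ell$-th element of $S\cap[i,j]$. So the submatrix of $A$ with rows $S\cap[i,j]$ and columns $Z\cap[i,j]$ is nonsingular. But the corresponding coefficients of $\varphi$ form a nonzero vector in its left kernel, a contradiction. ∎

Suppose that the walk has made $k<s-1$ steps, and let $u_1<u_2<\cdots$ be the unused indices in $[s-1]$. Pick $u_\ell$ with probability proportional to $1/\ell$, and pick a uniformly random sign. Let $H=\sum_{\ell\le s}1/\ell$. We show that every nonzero linear form $\varphi$ vanishing on $V_k$ is nonzero on this random direction with probability at least $1/(2H)$.

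Let $\varphi_j$ be the last nonzero coefficient, and let $u_1,\dots,u_h$ be the unused indices that are at most $j$. Then $h\ge1$: this is clear for $j=s$, and for $j<s$ the index $j$ is unused because $\varphi(r_j^\pm)=\pm\varphi_j$. At least $j-1-h$ indices up to $j$ are used, and each gives a direction on which $\varphi$ vanishes. By Claim 13, $\varphi$ is nonzero on at least $h$ of the $2h$ directions with indices $u_1,\dots,u_h$. Each of them has probability at least $1/(2hH)$, as required.

Now take a representation of the cascade with $N$ nodes and arcs in total. It is an oracle program of depth $1$, width $N$, and degree $1$, all of whose queries are of kind (C1). By Lemma 10, the labels of the live blocks at $p_k$ are nonzero linear forms that vanish on $V_k$. By averaging, there is a direction with an unused index on which at least a $1/(2H)$ fraction of them is nonzero. We walk in this direction. By Lemmas 7 and 10, the total number of live blocks is multiplied by at most $1-1/(4H)$.

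The cascade is not differentiable at $p_{s-1}$, so some block must still be live there. Therefore
$$N\Bigl(1-\frac1{4H}\Bigr)^{s-1}\ge1,\qquad\text{and so}\qquad N\ge\exp\Bigl(\frac{s-1}{4H}\Bigr)=2^{\Omega(s/\log s)}.\qquad∎$$

## 7 Future Research

None of the classical problems is exactly complete for ReLU networks, but we do not know how they compare to each other. By Theorem 1, weighted matching is a limit of differences of two small maximum flows. Is it exactly such a difference, perhaps of quasi-polynomial size?

It would also be interesting to extend Theorem 2 to oracles for all totally unimodular linear programs. Isolation is known for them [15], but our proof needs the version with labels in Proposition 6. Another open case is an oracle in which costs and capacities both depend on the real input. Finally, we leave open whether the factor $\log s$ in Theorem 4 can be removed.
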